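# Safe Search with an Arbitrary Solver in Imperfect-Information Games

Claude

*Autonomous unpublished manuscript*

## Abstract

ReBeL showed that search in two-player zero-sum games can be safe when each subgame receives nothing but a belief. However, its guarantee needs the test-time solver to reproduce the values the network was trained on, and it can fail when one exact solver is replaced by another. This paper asks whether beliefs can steer a solver about which nothing is known except that it is $\varepsilon$-accurate. We show that they can, and we determine the cost. With one solver call per subgame, the optimal worst-case exploitability is $\Theta(\min\{1,(nD^2\varepsilon)^{1/3}\})$, where $D$ is the number of nested subgames and $n$ is the number of opponent infostates at a subgame root. This rate is attained by multiplying the beliefs by random noise. With up to $k$ calls, the optimal exponent of $\varepsilon$ is exactly $1-(2/3)^k$. In particular, $O(\log\log(1/\varepsilon))$ calls restore a linear dependence on $\varepsilon$, and at most $1.25$ of them are made on average.

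## 1 Introduction

Search in imperfect-information games is usually made safe by adding constraints to each subgame. The ReBeL algorithm of Brown, Bakhtin, Lerer and Gong [3] removed those constraints. It passes down the beliefs from a random iteration of counterfactual regret minimization (CFR) and solves the ordinary subgame that they define.

However, this works because the value network predicts *which* solution the next search will find. Consider a game in which the opponent hides a coin, our agent guesses its side, and the opponent receives 1 if the guess is wrong. Suppose the solver used in training guesses uniformly at the uniform belief, so the network values both sides at $1/2$. CFR then has no regret at the opponent's decision, and every iteration passes down the uniform belief. Now switch to a solver that breaks the tie in favor of Heads. Both solvers are exact, yet the opponent can win every game. This does not contradict the analysis of ReBeL, which uses a single solver throughout.

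This raises the question of how much control beliefs provide by themselves. The test-time solver might be a linear program, a policy network, or CFR with a different iteration count. If all we know is its accuracy, can we choose beliefs that make it play safely?

In the coin game it suffices to tilt the belief slightly in a random direction. In general, tilting has a cost. Suppose the opponent secretly picks $\sigma=\pm1$, the agent picks $a\in[-1,1]$, and the opponent receives $\sigma a+ca^2$. Under a tilt smaller than $c$, an $\varepsilon$-accurate solver can bias $a$ by about $\sqrt{\varepsilon/c}$ in a direction of its choice. Under a larger tilt, $a$ is far from 0 and the agent loses about $c$. When $c=\varepsilon^{1/3}$, both options lose about $\varepsilon^{1/3}$.

This paper proves that the cube root is the worst case in all two-player zero-sum games, and finds the exact dependence on depth and on the number of infostates. It then shows that the option of calling the solver again, even if rarely used, raises the exponent from $1/3$ to $5/9$, then to $19/27$, and so on. Each of these exponents is optimal.

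## 2 Related Work

Solving a subgame at the equilibrium beliefs can produce a highly exploitable policy [5, 8]. More generally, combining decisions from different equilibria is unsound [20], and infostate values depend on which equilibrium is chosen [13]. Safe re-solving avoids these problems by attaching a gadget to the subgame [4, 5, 16], with bounds that are linear in the value error. Recent work studies equilibrium selection within the gadget [14].

The closest work after ReBeL is that of Sokota et al. [18]. They point out that ReBeL must use the same number of search iterations in training and at test time, and they remove the dependence on the solver by regularizing the payoffs. Gadgets and regularization both change the game that the solver is given. We know of no earlier guarantee in general games for an arbitrary solver of the unmodified subgame, and of no lower bound on the achievable rate.

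Steering an approximate best responder through its beliefs is also studied in Bayesian persuasion [15], where the bounds depend on a gap between actions. Our bounds involve no gap and must hold for every opponent infostate simultaneously.

Several of our tools are borrowed. Stabilizing an optimizer with noise goes back to [9, 11], and Lemma 3 is a coordinatewise monotonicity argument of the kind used in [19]. Meeting a vector of targets by regret minimization is a form of approachability [2]. Appendix D uses farthest points [7], John's ellipsoid [10], and a rare correction with a large weight, as in unbiased estimation [17]. The solver in Appendix E leaks information as the informed player does in [1].

## 3 Notation and Background

We consider finite two-player zero-sum games with perfect recall and public observations [12]. The **opponent** receives a terminal payoff $u\in[0,1]$, which the **agent** minimizes. The value of the game is $V^*$. The agent's **exploitability** is the opponent's best expected payoff minus $V^*$.

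Some public states are designated as **roots**. These include the initial state, where each player has one infostate. The **depth-limited subgame** at a root continues until the game ends or another root, called a **leaf**, is reached. Every play passes through at most $D$ roots, and the opponent has at most $n$ infostates at each root, where $n\ge2$.

At a root, the agent's **range** lists its own reach probabilities under the policies it has adopted so far. Let $S$ be the set of opponent infostates that have positive probability under chance and this range. Given $s\in S$, the distribution over histories does not depend on the opponent's policy. A **belief** $b\in\Delta(S)$ therefore completes the description of a **public belief state (PBS)**. We suppress the root and the range from the notation.

Let $\pi$ be a policy of the agent for the entire remainder of the game. The **infostate value** $v^\pi_s$ is the opponent's best-response payoff against $\pi$ starting from $s$. The value of the PBS is $V(b)=\min_\pi\langle b,v^\pi\rangle$.

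An **$\varepsilon$-solver** takes a PBS and returns a policy $y$ for the agent in the depth-limited subgame. The only requirement is that $y$ extends to some $\pi$ with $\langle b,v^\pi\rangle\le V(b)+\varepsilon$. The solver may randomize and remember earlier calls, but it does not observe private information.

A **$k$-call agent** submits up to $k$ adaptively chosen beliefs to the solver at each root it reaches. It adopts one of the returned policies, possibly at random, and follows that policy until the next root. It knows the game and may use unlimited memory and computation. It does not know which $\varepsilon$-solver it has.

## 4 From Public Belief States to Sets of Value Vectors

In this section we describe what a belief does and does not determine. Let

$$K=\{w\in\mathbb R^S: w\ge v^\pi\text{ for some }\pi\},\qquad K_\varepsilon(b)=\{w\in K:\langle b,w\rangle\le V(b)+\varepsilon\}.$$

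The set $K$ is closed and convex, because each $v^\pi_s$ is a continuous convex function of the sequence form of $\pi$. Submitting $b$ confines the solver's value vector to the **slice** $K_\varepsilon(b)$. Within the slice, the solver is free.

An **$\varepsilon$-accurate value network** is a measurable map with $\hat v(b)\in K_\varepsilon(b)\cap[0,1]^S$ at every PBS. It need not agree with the solver. Any network within $\varepsilon/3$ of the infostate values of some $\varepsilon/3$-optimal policy qualifies, after adding $\varepsilon/3$ to its outputs and clipping at 1.

Given a policy $y$, suppose each leaf $q$ is assigned a **target** $w_q\in K_q\cap[0,1]^{S_q}$, where the range at $q$ is the one induced by $y$. Write $\mathbf w=(w_q)_q$. The **backup** $B_y(\mathbf w)\in[0,1]^S$ is the vector of opponent best-response values in the depth-limited subgame when each leaf infostate pays its target.

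The backup is monotone in $\mathbf w$. If $\pi$ extends $y$ and the targets are the leaf values of $\pi$, then the backup equals $v^\pi$. Hence $B_y(\mathbf w)\in K$ for all targets.

## 5 Safe Search with Noisy Beliefs

In this section we describe a 1-call agent and show that it is optimal. Like ReBeL, it carries only a PBS from one iteration of its main loop to the next. It has parameters $\kappa,\rho\in(0,1/2]$ and $T$, and it uses the concave function

$$\varphi(t)=t-\kappa t^2/2 .$$

**Algorithm 1: Search with noisy beliefs**

```
function Play()
    b ← the only belief at the initial root
    repeat
        y ← Solver(b)
        (w_q) ← SetTargets(b, y)                  ▷ Section 5.1
        follow y to a leaf q; stop if the game ends
        b ← SampleBelief(w_q)                     ▷ q is the new root

function SampleBelief(w)
    z ← uniform distribution on S
    for t = 1..T
        draw independent standard normals ξ_s, s ∈ S
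        b^t_s ∝ z_s · exp(ρ ξ_s)
        z_s ∝ z_s · exp( sqrt(2 ln(n)/T) · φ(U_s(b^t) − w_s) )
    return b^t for a uniformly random t
```

### 5.1 Setting targets at the leaves

SetTargets runs CFR [21] for the opponent alone, starting from $b$, with the agent fixed to $y$. As in CFR-D [5], the leaf values on each iteration are given by $\hat v$ at that iteration's leaf beliefs. Any belief may be used at an unreached leaf. The procedure runs until its average regret is at most $\varepsilon$, which takes $O(1/\varepsilon^2)$ iterations for a given subgame. It returns the average value vector at each leaf.

### 5.2 Sampling a belief

The network cannot predict the solver's values, but it can bound them. Let $b^{(s)}$ be $b$ with coordinate $s$ multiplied by $e^{-\rho^2}$, renormalized. Define

$$U_s(b)=\min\Big\{1,\ \hat v_s(b^{(s)})+\frac{5\varepsilon}{\rho^2b_s}\Big\}.$$

Making an infostate less likely can only raise its value, up to an error term. As a result, $U_s(b)$ bounds the value of $s$ under every $\varepsilon$-solver. The noise makes this bound nearly tight on average, and the multiplicative update moves weight toward infostates whose bounds exceed their targets.

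The function $\varphi$ treats the opponent as slightly risk averse. Noise is costly only where it makes values vary, and the curvature of $\varphi$ offsets that cost. The difference between $\varphi(u)$ and $u$ is then paid once for the whole game. This is why the bound grows as $D^{2/3}$ rather than $D$.

**Theorem 1.** *Let $\Lambda=(nD^2\varepsilon)^{1/3}\le1/4$. Run Algorithm 1 with $\kappa=2\Lambda$, $\rho=\kappa/\sqrt D$ and $T=\lceil 8D^2\ln n/\Lambda^2\rceil$. For every $\varepsilon$-accurate value network and every $\varepsilon$-solver, the exploitability is at most $10\Lambda$. This holds even if each belief and each returned policy is shown to the opponent as soon as it is produced.*

Proofs are deferred to the appendices.

### 5.3 A matching lower bound

No other way of choosing beliefs does better, even with exact values and unlimited memory.

**Theorem 2.** *For all $n,D\ge2$ and $\varepsilon\in(0,1]$ there is a game, with all actions public, in which every 1-call agent has exploitability at least $\frac1{400}\min\{1,(nD^2\varepsilon)^{1/3}\}$ with some deterministic, memoryless $\varepsilon$-solver.*

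The agent has no private information in this game, so misreporting its own range would not help.

## 6 Calling the Solver More Than Once

This section determines the value of further calls. After one call, the agent can see the solver's error. It usually keeps the returned policy. With a small probability, about $\theta$, it instead aims for a point displaced in the opposite direction by $1/\theta$ times the error. The first error cancels in expectation, and all later errors are multiplied by about $\theta$.

The displaced point must be achievable. We show that giving up $\lambda$ in value leaves enough room to take $\theta$ of order $\sqrt{\varepsilon/\lambda}$. Ignoring factors of $n$, the error $R_k$ with $k$ calls then satisfies

$$R_k\approx\min_\lambda\big(\lambda+\sqrt{\varepsilon/\lambda}\,R_{k-1}\big)\approx(\varepsilon R_{k-1}^2)^{1/3}.$$

**Theorem 3.** *Suppose $1000n^2\varepsilon\le1$. For every game and every $k\ge1$, there is a $k$-call agent whose exploitability with every $\varepsilon$-solver is at most*

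$$D\,(1000n^2\varepsilon)^{1-(2/3)^k}.$$

*It makes at most $5/4$ calls per root in expectation.*

**Theorem 4.** *For all $k\ge1$ and $\varepsilon\in(0,1]$ there is a game with $D=2$ and $n=2k(k+1)$ in which every $k$-call agent has exploitability at least $\frac1{4000}\varepsilon^{1-(2/3)^k}$ with some $\varepsilon$-solver.*

Taking $k=\lceil\log_{3/2}\log_2(1/\varepsilon)\rceil$ in Theorem 3 gives exploitability at most $2000Dn^2\varepsilon$. Conversely, suppose a call budget $k(\varepsilon)$ guarantees $\mathrm{poly}(n,D)\,\varepsilon$ in all games. Theorem 4 forces $\varepsilon^{-(2/3)^k}\le\mathrm{poly}(k)$, so $k\ge(1-o(1))\log_{3/2}\log(1/\varepsilon)$.

## 7 Conclusions

Beliefs alone can make any accurate solver play safely. With one call per subgame the cost is a cube root of the solver's error, and further calls remove this cost doubly exponentially fast.

These results have limitations. They are worst-case bounds, the hard games depend on $\varepsilon$, and we report no experiments. Algorithm 1 performs a CFR computation of its own, so it provides independence from the solver but no speedup. The agent of Theorem 3 uses exact knowledge of $K$, and we do not bound its running time. For $k\ge2$ we determine the exponent of $\varepsilon$, but not the best dependence on $n$ and $D$.

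## Broader Impact

This work is theoretical. It may help in certifying agents whose components were built separately. Like other work on safe search, it could eventually make unauthorized solver assistance in recreational games harder to exploit.

## A List of contributions

- **Safe search that does not depend on the solver.** Algorithm 1 needs no gadget, no regularized payoffs, and no agreement between the solver and the value network.
- **The optimal rate for one call.** Theorems 1 and 2 match up to an absolute constant in $n$, $D$ and $\varepsilon$.
- **The optimal exponent for every number of calls.** Theorems 3 and 4 show that it is $1-(2/3)^k$.

## B Proofs Related to Noisy Beliefs (Theorem 1)

We first reduce safety in the whole game to a condition at a single root. The **record** consists of all computations and random draws of the agent and the solver so far, except for the sampling of actions from adopted policies. For the agents we construct, the record depends on the play only through the public state. Conditioning on it therefore leaves the distribution over histories within an opponent infostate as described in Section 3.

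**Lemma 1.** *Let $\psi$ be increasing and concave on $[0,1]$, and let $\eta\ge0$. Give the initial root the target $V^*$. Suppose that at every root, with target $w$, the agent adopts a policy $y$ and leaf targets $\mathbf w$ such that, conditional on the earlier record,*

$$\mathbb E\,\psi(B_y(\mathbf w)_s)\le\psi(w_s)+\eta\quad\text{for all }s\in S.$$

*Then $\mathbb E\,\psi(u)\le\psi(V^*)+D\eta$, even against an opponent who sees the record.*

*Proof.* Consider a root from which every play meets at most $d$ roots, counting itself. We show by induction on $d$ that $\mathbb E[\psi(u)\mid\text{earlier record},s]\le\psi(w_s)+d\eta$.

Condition also on the draws at this root. Let $Y$ be the payoff if the game ends within the subgame, and otherwise the target of the leaf infostate that is reached. Then $\mathbb EY\le B_y(\mathbf w)_s$. The induction hypothesis, which is not needed when $d=1$, and Jensen's inequality give

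$$\mathbb E\,\psi(u)\le\mathbb E\,\psi(Y)+(d-1)\eta\le\psi(B_y(\mathbf w)_s)+(d-1)\eta .$$

The draws at this root are independent of $s$ given the public state and the earlier record. Averaging over them completes the induction. ∎

**Lemma 2.** *If an $\varepsilon$-solver returns $y$ at $b$ and SetTargets returns $\mathbf w$, then $B_y(\mathbf w)\in K_{3\varepsilon}(b)$.*

*Proof.* The targets are valid by convexity, so the backup lies in $K$. For an opponent policy $x$ in the subgame, let $b_q(x)$ be the vector of probabilities of reaching the infostates at leaf $q$. These vectors have total mass at most 1. The opponent's expected payoff is

$$J(x,\mathbf w)=J_0(x)+\sum_q\langle b_q(x),w_q\rangle,$$

where $J_0$ accounts for plays that end within the subgame.

Let $\mathbf w^\pi$ be the leaf values of an $\varepsilon$-optimal extension $\pi$ of $y$. Let $x^t$ and $\mathbf w^t$ be the policy and the leaf values on iteration $t$. Accuracy of the network gives

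$$J(x^t,\mathbf w^t)\le J(x^t,\mathbf w^\pi)+\varepsilon\le V(b)+2\varepsilon .$$

The function $J$ is affine in $\mathbf w$ and the average regret is at most $\varepsilon$. Hence $\langle b,B_y(\mathbf w)\rangle=\max_xJ(x,\mathbf w)\le V(b)+3\varepsilon$. ∎

**Lemma 3.** *If $b>0$ and $v\in K_{3\varepsilon}(b)\cap[0,1]^S$, then $v_s\le U_s(b)$ for all $s$.*

*Proof.* Let $\gamma=1-e^{-\rho^2}\ge\frac78\rho^2$ and $v'=\hat v(b^{(s)})$. Let $b'$ be $b$ with $\gamma b_s$ subtracted from coordinate $s$. It is proportional to $b^{(s)}$ and has mass at most 1. Thus $\langle b,v-v'\rangle\le3\varepsilon$ and $\langle b',v'-v\rangle\le\varepsilon$. Adding these gives $\gamma b_s(v_s-v'_s)\le4\varepsilon$, and $4/\gamma\le5/\rho^2$. ∎

**Lemma 4.** *Let $z\in\Delta(S)$ be positive and let $w\in K\cap[0,1]^S$. If $b_s\propto z_se^{\rho\xi_s}$ for independent standard normals $\xi_s$, then*

$$\sum_sz_s\,\mathbb E\,\varphi(U_s(b)-w_s)\le\frac{3\rho^2}{\kappa}+\frac{10n\varepsilon}{\rho^2}.$$

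*Proof.* On $[-1,1]$, the function $\varphi$ is increasing and $\frac32$-Lipschitz, and $|\varphi(t)|\le\frac54|t|$. Put $d=\hat v(b)-w$ and $\Delta_s=(\mathbb E\,d_s^2)^{1/2}$. The variables $P_s=e^{\rho\xi_s-\rho^2/2}$ and $Q_s=e^{-\rho\xi_s-\rho^2/2}$ have mean 1 and variance $\nu^2=e^{\rho^2}-1\le1.14\rho^2$.

First we bound the cost of the noise. Since $w\in K$, we have $\langle b,d\rangle\le\varepsilon$, that is, $\sum_sz_sP_sd_s\le\varepsilon\sum_sz_sP_s$. By Cauchy–Schwarz, $\mathbb E\,d_s\le\mathbb E[P_sd_s]+\nu\Delta_s$. Therefore

$$\sum_sz_s\,\mathbb E\,\varphi(d_s)\le\varepsilon+\sum_sz_s\Big(\nu\Delta_s-\frac\kappa2\Delta_s^2\Big).\tag{1}$$

Next, $b^{(s)}$ is obtained from $b$ by replacing $\xi_s$ with $\xi_s-\rho$. The density ratio of this shift is $Q_s$, so

$$\mathbb E\,\varphi(\hat v_s(b^{(s)})-w_s)=\mathbb E[Q_s\varphi(d_s)]\le\mathbb E\,\varphi(d_s)+\tfrac54\nu\Delta_s.\tag{2}$$

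Finally, $\mathbb E[z_s/b_s]=\sum_{s'}z_{s'}\mathbb E\,e^{\rho(\xi_{s'}-\xi_s)}\le e^{\rho^2}\le1.29$. The additive term in $U_s$ thus contributes at most $\frac32\cdot5\cdot1.29\,n\varepsilon/\rho^2\le9.7n\varepsilon/\rho^2$ to the sum. With (1) and (2), the sum is at most

$$\varepsilon+\frac{9.7n\varepsilon}{\rho^2}+\max_\Delta\Big(\frac94\nu\Delta-\frac\kappa2\Delta^2\Big).$$

The maximum equals $81\nu^2/(32\kappa)\le3\rho^2/\kappa$, and $\varepsilon\le n\varepsilon/(4\rho^2)$. ∎

**Lemma 5.** *With the parameters of Theorem 1, for every target $w$, the belief $b$ returned by SampleBelief satisfies $\mathbb E\,\varphi(U_s(b)-w_s)\le9\Lambda/D$ for all $s$.*

*Proof.* The update of $z$ is the exponential weights algorithm with at most $n$ experts and gains in an interval of length 2. Its average regret on every sequence is at most $\sqrt{2\ln n/T}$ [6, Theorem 2.2]. Apply Lemma 4 to each iteration, conditional on the earlier ones. This gives

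$$\mathbb E\,\varphi(U_s(b)-w_s)\le\frac{3\rho^2}\kappa+\frac{10n\varepsilon}{\rho^2}+\sqrt{\frac{2\ln n}T}\le\Big(6+\frac52+\frac12\Big)\frac\Lambda D.\qquad∎$$

**Proof of Theorem 1.** At a root with target $w$, let $v=B_y(\mathbf w)$. Lemmas 2, 3 and 5 give $\mathbb E\,\varphi(v_s-w_s)\le9\Lambda/D$. This also covers the initial root, where SampleBelief could return only one belief. Since $\varphi'(w_s)\in[\frac12,1]$,

$$\varphi(v_s)-\varphi(w_s)=\varphi'(w_s)(v_s-w_s)-\tfrac\kappa2(v_s-w_s)^2\le\varphi'(w_s)\,\varphi(v_s-w_s).$$

So Lemma 1 applies with $\psi=\varphi$ and $\eta=9\Lambda/D$. We conclude that

$$\mathbb E\,u\le\mathbb E\,\varphi(u)+\kappa/2\le V^*+9\Lambda+\Lambda.\qquad∎$$

## C Proof of the Lower Bound for One Call (Theorem 2)

Set

$$m=\lfloor n/2\rfloor,\quad H=D-1,\quad \ell=\frac1{6\sqrt H},\quad \delta=\min\Big\{\Big(\frac{m\varepsilon\ell^2}{16}\Big)^{1/3},\frac\ell4\Big\},\quad c=\frac{4\delta}{\ell^2}.$$

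**The game.** There are up to $H$ rounds. In each round the opponent secretly picks a pair $(i,\sigma)\in\{1,\dots,m\}\times\{\pm1\}$, and a root follows. The agent picks $a$ from a finite grid in $[-\ell,\ell]^m$ that contains 0 and the corners. Both choices are then revealed, and the opponent's score $X$, initially 0, changes by

$$\sigma a_i+ca_i^2\in[-\ell,2\ell].$$

The game stops early if $|X|>1$. The final payoff is $(X+2)/4\in[0,1]$.

To make all actions public, let chance privately deal the opponent a uniform element of $\mathbb Z_{2m}$ in each round. The opponent announces another element, and the sum encodes $(i,\sigma)$. For any fixed pair the required announcement is uniform, so the argument below is unaffected.

We work in units of score, in which accuracy $\varepsilon$ is stronger than required. The agent can freeze the score by playing 0, and the opponent can avoid any expected loss by choosing $\sigma$ uniformly. So the remaining rounds always have value 0. A distribution over $a$ is therefore a valid answer at belief $b$ if it minimizes, to within $\varepsilon$, the expectation of

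$$f_b(a)=\sum_i\big((b_{i,+}-b_{i,-})a_i+\mu_ica_i^2\big),\qquad\mu_i=b_{i,+}+b_{i,-}.$$

**The solvers.** Each solver is indexed by a sequence of $H$ pairs. In a round with pair $(i,\sigma)$, it computes the minimizer $a^*$ of $f_b$ over the cube, taking $a^*_j=0$ when $\mu_j=0$. If $\mu_i\le2/m$ and $|a^*_i|\le\ell/2$, it adds $\sigma\delta$ to coordinate $i$. That coordinate was an interior minimizer, so $f_b$ increases by

$$\mu_ic\delta^2\le\frac{8\delta^3}{m\ell^2}\le\frac\varepsilon2.$$

The solver returns the distribution that rounds this point to neighboring grid points without bias. For a fine enough grid, rounding costs at most $\varepsilon/2$. By convexity, it never lowers the opponent's expected score.

**The loss.** Draw the sequence uniformly, and let the opponent play the same sequence. In each round, the submitted belief is independent of the current pair. Averaging over $\sigma$, the expected gain is nonnegative for every $i$.

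At least half of the indices have $\mu_i\le2/m$. For such an index, either the shift is applied and gains $\delta$, or $c(a_i^*)^2\ge c\ell^2/4=\delta$. So each round that is played has conditional expected gain at least $\delta/2$.

Write the stopped score as $X_t=M_t+A_t$, where $A_t$ sums the conditional expected gains and $M_t$ is a martingale. Then $\mathbb E M_H^2\le H(3\ell/2)^2=1/16$. Doob's inequality gives $\max_t|M_t|\le1/2$ with probability at least $3/4$.

If $\mathbb EA_H<1/8$, then also $A_H\le1/2$ with probability at least $3/4$. When both events occur, all $H$ rounds are played and $A_H\ge H\delta/2$. In every case, therefore,

$$\mathbb EX_H=\mathbb EA_H\ge\min\{1/8,\ H\delta/4\}.$$

Since $m\ge n/3$ and $H\ge D/2$,

$$H\delta=\min\Big\{\Big(\frac{mH^2\varepsilon}{576}\Big)^{1/3},\frac{\sqrt H}{24}\Big\}\ge\frac1{24}\min\{1,(nD^2\varepsilon)^{1/3}\}.$$

Some fixed sequence attains at least the average. Dividing by 4 converts score to payoff and gives the constant $1/384$. ∎

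## D Proof of the Upper Bound for Several Calls (Theorem 3)

Fix a root. For each returned policy, the agent selects an $\varepsilon$-optimal extension $\pi$. A call at $b$ can then be viewed as returning a vector $v^\pi\in K_\varepsilon(b)\cap[0,1]^S$.

Call $a\in\mathbb R^S$ **$k$-enforceable** if some procedure, against every solver, makes at most $k$ calls, makes at most $5/4$ calls in expectation, and adopts a returned vector $v$ with $\mathbb Ev\le a$. The set $\mathcal A_k$ of such vectors is upward closed and consists of nonnegative vectors. It is convex because procedures can be mixed.

Let $\bar\varepsilon=1000n^2\varepsilon\le1$ and $R_k=\bar\varepsilon^{\,1-(2/3)^k}$. Then $R_k\ge\bar\varepsilon$ and $R_k^3=\bar\varepsilon R_{k-1}^2$.

**Lemma 6.** *For every $w\in K$ and $k\ge1$, we have $w+R_k\mathbf 1\in\mathcal A_k$.*

*Proof.* For $k=1$, we may assume $w\in[0,1]^S$, since $w$ dominates some $v^\pi$. Use SampleBelief with the parameters for $D=1$. Lemmas 3 and 5, together with $t\le\varphi(t)+\kappa/2$, give $\mathbb Ev_s\le w_s+10(n\varepsilon)^{1/3}\le w_s+R_1$.

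For $k\ge2$, put

$$\lambda=(12n^2\varepsilon R_{k-1}^2)^{1/3},\qquad\theta=\sqrt{12n^2\varepsilon/\lambda}=\lambda/R_{k-1}.$$

Then $\lambda>3\varepsilon$, $2\lambda<R_k$, and $\theta\le(12/1000)^{1/3}<1/4$. Fix a positive $z\in\Delta(S)$. We construct $a\in\mathcal A_k$ with $\langle z,a\rangle\le V(z)+2\lambda$.

*Choosing the first belief.* The slice $L=K_\lambda(z)$ is compact and convex, and it has nonempty interior. By John's theorem [10], there are a point $o$ and a Euclidean norm $\|\cdot\|$ such that $L$ contains the unit ball around $o$ and lies in the ball of radius $n$ around $o$.

Let $\mu=\lambda/(8n^2)$. Let $v^*$ minimize $\langle z,v\rangle-\mu\|v-o\|^2$ over $L$, and let $g$ be the gradient of this function at $v^*$. Expanding the quadratic and applying Cauchy–Schwarz give, for all $v,v'\in L$,

$$\langle g,v-v^*\rangle\ge\mu\|v-v^*\|^2,\qquad|\langle g-z,v-v'\rangle|\le2\mu\cdot n\cdot2n=\lambda/2.\tag{3}$$

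Let $v^0$ minimize $\langle z,\cdot\rangle$ over $K$. Adding $\lambda/z_s$ to coordinate $s$ of $v^0$ gives a point of $L$, so (3) implies $|g_s-z_s|\le z_s/2$. Thus $g$ is positive and has mass at most $3/2$. The agent submits the belief proportional to $g$.

*Locating the answer.* The returned vector $v$ satisfies $\langle g,v-v'\rangle\le3\varepsilon/2$ for all $v'\in K$. Suppose $v\notin L$. Then the segment from $v^0$ to $v$ contains a point $v''\in L$ with $\langle z,v''-v^0\rangle=\lambda$. By (3), $\langle g,v''-v^0\rangle\ge\lambda/2$. Hence $\langle g,v-v^0\rangle\ge\lambda/2>3\varepsilon/2$, a contradiction. So $v\in L$, and (3) gives $\|v-v^*\|^2\le3\varepsilon/(2\mu)=\theta^2$.

*Correcting the answer.* It follows that $w'=o-(v-v^*)/\theta$ lies in $L\subseteq K$. With probability $1/(1+\theta)$, the agent adopts $v$. Otherwise it uses the remaining $k-1$ calls to enforce $w'+R_{k-1}\mathbf 1$. The expected number of calls is at most $1+\frac15\cdot\frac54=\frac54$. Given $v$, the expected adopted vector is at most

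$$a=\frac{v+\theta w'+\theta R_{k-1}\mathbf 1}{1+\theta}=\frac{v^*+\theta o+\lambda\mathbf 1}{1+\theta}.$$

This vector does not depend on $v$, so $a\in\mathcal A_k$. Since $v^*,o\in L$, we have $\langle z,a\rangle\le V(z)+2\lambda$.

*Removing the dependence on $z$.* Suppose $w+2\lambda\mathbf 1$ lies outside the closure of $\mathcal A_k$. Separation and upward closure give $z\in\Delta(S)$ with

$$\inf_{a\in\mathcal A_k}\langle z,a\rangle>\langle z,w\rangle+2\lambda.$$

The vectors in $\mathcal A_k$ are nonnegative, so this remains true after mixing $z$ with a small amount of the uniform distribution. Since $\langle z,w\rangle\ge V(z)$, it contradicts the construction. So $w+2\lambda\mathbf 1$ lies in the closure, and $R_k>2\lambda$ gives $w+R_k\mathbf 1\in\mathcal A_k$. ∎

**Proof of Theorem 3.** At a root with target $w$, the agent enforces $w+R_k\mathbf 1$. It uses the leaf values of the adopted extension $\pi$ as the next targets, so their backup is $v^\pi$. Apply Lemma 1 with $\psi(t)=t$ and $\eta=R_k$. ∎

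## E Proof of the Lower Bound for Several Calls (Theorem 4)

Let $N=k(k+1)$. Define $\tau_k=1/N$ and $\tau_{j-1}=\frac18(\varepsilon\tau_j^2)^{1/3}$. With $\varepsilon'=\varepsilon/512$, this gives $\tau_j=\varepsilon'(\tau_k/\varepsilon')^{(2/3)^{k-j}}$. Since $N^{(2/3)^k}\le3$ for all $k$,

$$\tau_0\ge\varepsilon^{1-(2/3)^k}/1536.$$

If $\tau_0\le\varepsilon$, use a game in which the agent chooses between the payoffs 0 and $\varepsilon$, and a solver that always chooses $\varepsilon$. From now on assume $\tau_0>\varepsilon$. Then $\tau_k>\varepsilon'$, so the $\tau_j$ increase with $j$ and all exceed $\varepsilon$. It follows that $\tau_{j-1}\le\tau_j/8$. Set

$$c_j=16\tau_{j-1},\qquad\delta_j=4\tau_{j-1}/\tau_j\le\tfrac12,\qquad\text{so that}\quad c_j\delta_j^2=\varepsilon/2.$$

**The game.** Split $\mathbb R^N$ into $k$ blocks of dimension $k+1$, and write $a_{[j]}$ for block $j$ of $a$. Let $\mathcal B$ be the product of the $k$ Euclidean unit balls. The opponent secretly picks one of the $2N$ signed coordinate vectors $s$, and a root follows. The agent picks $a$, and the score is

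$$\langle s,a\rangle+h(a),\qquad h(a)=\sum_jc_j|a_{[j]}|^2.$$

The agent's actions are the vertices of those cells of a fine grid that meet $\mathcal B$, where the grid contains 0. Points of $\mathcal B$ are played by unbiased rounding. We choose the grid so fine that, at every belief, rounding an $\varepsilon/2$-optimal point of $\mathcal B$ is $\varepsilon$-optimal in the finite game. Rounding never lowers the expected score.

Since $\sum_jc_j\le8/7$, the scores lie in $[-2,3]$ for a fine grid. We map this interval affinely to $[0,1]$. The value of the game is a score of 0.

**The solvers.** Each solver is indexed by a signed coordinate vector $s$. We may assume the agent makes exactly $k$ calls at the second root, by adding calls whose answers it ignores. On call $j$, the solver proceeds as follows.

1. It computes the minimizer $a^*$ over $\mathcal B$ of the expected score under the submitted belief.
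2. By a fixed rule, it picks a unit vector $d_j$ supported on block $j$ that is orthogonal to $a^*$ and to its earlier answers $a^1,\dots,a^{j-1}$. This is possible because the block has dimension $k+1$.
3. It draws $\sigma_j=\pm1$ with probability $(1+\sigma_jN\tau_j\langle d_j,s\rangle)/2$.
4. It answers $a^j=a^*+\sigma_j\delta_jd_j$ if $|a^*_{[j]}|\le1/2$, and $a^j=a^*$ otherwise.

A shifted block was an interior minimizer and stays in its ball. The shift therefore costs exactly $c_j\delta_j^2=\varepsilon/2$, so this is an $\varepsilon$-solver.

**The loss.** Draw $s$ uniformly, and let the opponent play $s$. Condition on the agent's random seed and on $\sigma_1,\dots,\sigma_k$. These determine every $d_j$, every answer, and the index $i$ of the adopted answer. Because $s$ is supported on one block, its posterior is proportional to

$$\prod_j\big(1+\sigma_jN\tau_j\langle d_j,s\rangle\big)=1+N\Big\langle\sum_j\sigma_j\tau_jd_j,\ s\Big\rangle .$$

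Under the prior, $\mathbb Es=0$ and $\mathbb E\,ss^\top=I/N$. So the posterior mean of $s$ is $\sum_j\sigma_j\tau_jd_j$, and the conditional expected score is at least

$$\sum_j\sigma_j\tau_j\langle d_j,a^i\rangle+c_i|a^i_{[i]}|^2 .$$

The terms with $j>i$ vanish by the choice of $d_j$. The terms with $j<i$ total at least $-\sum_{j<i}\tau_j\ge-2\tau_{i-1}$.

If answer $i$ was shifted, the term with $j=i$ equals $\tau_i\delta_i=4\tau_{i-1}$. Otherwise that term is 0, and $c_i|a^i_{[i]}|^2\ge c_i/4=4\tau_{i-1}$.

The expected score is therefore at least $2\tau_{i-1}\ge2\tau_0$, whichever answer is adopted. Some fixed $s$ attains at least the average. After rescaling, the exploitability with that solver is at least $2\tau_0/5\ge\varepsilon^{1-(2/3)^k}/3840$. ∎
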